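# Sharp Near-Orthogonality Limits for Atomic Decompositions of Real Symmetric Tensors via Orthogonal Multiplications

Claude

*Autonomous unpublished manuscript*

Abstract—**A third order symmetric decomposition with unit factors $X=[x_1,\dots,x_r]$ is known to achieve the tensor nuclear norm when $\|X^TX-I\|\le 0.0016$. We show that the optimal constant is $1/2$. For real symmetric tensors of order $m$ it is $\cos(\pi/m)$, whatever the dimension, the number of atoms, and the coefficients. Thus, when separation is measured in operator norm, the two-atom obstruction behind Markov-Bernstein type resolution limits is the worst case. Beyond the threshold, we find the exact worst-case ratio between the nuclear norm and the $\ell_1$ norm of the coefficients. The same threshold holds for real non-symmetric tensors of even order. For non-symmetric tensors of order three, we place it between $1/\sqrt5$ and $1/2$.**

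## I. INTRODUCTION

Atomic norms turn the search for a model with few components into a convex program [1]. Such a program can return a given decomposition only if that decomposition has the smallest possible $\ell_1$ cost. For matrices, the singular value decomposition has this property. Tensor factors need not be orthogonal, so one would like to know how far from orthogonal they may be.

Tang [2] placed two answers side by side. Bernstein's inequality shows that the factors of a symmetric tensor of order $m$ must be at pairwise angles of at least $2/m$ if every sign pattern is to achieve the norm. In the other direction, Tang and Shah [3] proved for $m=3$ that $\|X^TX-I\|\le 0.0016$ suffices, a condition that forces angles of about $1.57$. These statements appear as Theorems 3.4) and 1.5) of [2].

Other work treats different regimes. Derksen [4] proved exactness for 2-orthogonal families, which include decompositions with two orthonormal factor matrices. Friedland and Lim [5] developed the general theory of nuclear decompositions. Li, Prater, Shen and Tang [6] studied non-symmetric factors whose coherence vanishes as the dimension grows. Kivva and Potechin [7] proved exactness for random non-symmetric factors far into the overcomplete range. To our knowledge, the constant $0.0016$ for arbitrary factors has not been improved.

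We determine the optimal constant for every order. Put $\theta=\arccos\|X^TX-I\|$, assuming that this operator norm is at most one. We prove that, over the reals,
$$\Big\|\sum_j c_jx_j^{\otimes m}\Big\|_{\mathcal A}\ \ge\ \sin\frac{\min\{m\theta,\pi\}}{2}\ \sum_j|c_j| .$$
Two atoms with coefficients $1$ and $-1$ give equality. Hence the sufficient constant $0.0016$ can be raised to $1/2$, the necessary angle $2/m$ can be raised to $\pi/m$, and neither can be raised further.

The two-atom bound is a routine use of Szegő's form of Bernstein's inequality [8], and its line spectral counterpart appears in [9]. Our contribution is the converse: no configuration is worse than a pair. This differs from line spectra under pairwise separation, where many sources need more room than two [10].

The proof builds a linear map from tensors to matrices that does not increase the nuclear norm. Its main ingredient is an orthogonal multiplication, that is, a bilinear map under which lengths multiply [11]. Ours is adapted to the factors so that their separation angles add. It uses quadratic forms that vanish on rank-one tensors, a standard device in sum-of-squares certificates [12], [7]. The additivity parallels that of Derksen's $t$-orthogonality [4]. The use of polynomials in two complementary projections was suggested by quantum singular value transformation [13].

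Section II fixes the notation. Section III states the results and proves that they are optimal. Section IV contains the constructions, and Section V records what remains open.

## II. TENSOR ATOMS AND THE SPECTRAL ANGLE

### A. Atoms and atomic norms

All vector spaces are real, Euclidean and finite dimensional. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_*$ for the matrix operator and nuclear norms, and $\circ$ for the entrywise product. The two atomic sets are
$$\mathcal A=\{x^{\otimes m}:x\in\mathbb S^{d-1}\},\qquad \mathcal B=\{x^1\otimes\cdots\otimes x^m:x^\ell\in\mathbb S^{d_\ell-1}\}.$$
The atomic norm of a tensor is the least value of $\sum_j|c_j|$ over its representations as a real combination of atoms. A representation attaining this value is an *atomic decomposition*. It is *unique* if every atomic decomposition has the same terms once proportional terms are collected. Coefficients are always taken to be nonzero.

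### B. The spectral angle

**Definition 1.** For a matrix $X=[x_1,\dots,x_r]$ with unit columns, let $\delta(X)=\|X^TX-I\|$. If $\delta(X)\le1$, the *spectral angle* of $X$ is
$$\theta(X)=\arccos\delta(X)\in[0,\pi/2].$$

**Example 1** (Spectral and pairwise angles)**.**

1) Orthonormal vectors have spectral angle $\pi/2$.

2) For two vectors, $\theta(X)=\arccos|\langle x_1,x_2\rangle|$, which is the separation used in [2]. In general, $\theta(X)$ is at most the smallest pairwise angle.

3) No pairwise angle $\Delta<\pi/2$ guarantees atomic decomposition in all dimensions. Indeed, $\mathbb S^{d-1}$ contains $\Delta$-separated sets of size exponential in $d$. For fixed $m$ and large $d$, their atoms are linearly dependent and give a nontrivial decomposition of zero.

## III. SHARP CONDITIONS FOR ATOMIC DECOMPOSITIONS

### A. Symmetric tensors

**Theorem 1.** *Let $m\ge2$ and $T=\sum_{j=1}^r c_jx_j^{\otimes m}$, where the $x_j$ are unit vectors with $\delta(X)\le1$.*

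1) *The atomic norm satisfies*
$$\|T\|_{\mathcal A}\ge\sin\frac{\min\{m\,\theta(X),\pi\}}2\ \sum_j|c_j|. \tag{1}$$

2) *If $\delta(X)\le\cos(\pi/m)$, the decomposition is atomic. If $\delta(X)<\cos(\pi/m)$, it is the unique atomic decomposition.*

The theorem also applies to some overcomplete decompositions. If $m=kq$ with $q\ge2$, every atom $x^{\otimes m}$ is an atom of order $q$ in the variable $x^{\otimes k}$. Hence $\|(X^TX)^{\circ k}-I\|\le\cos(\pi/q)$ is sufficient as well.

### B. Non-symmetric tensors

Now let $T=\sum_jc_j\,x_j^1\otimes\cdots\otimes x_j^m$ have unit factors. Put $X_\ell=[x^\ell_1,\dots,x^\ell_r]$, $\delta_\ell=\delta(X_\ell)$ and $\theta_\ell=\theta(X_\ell)$.

**Theorem 2.** *Suppose that $\delta_\ell\le1$ for all $\ell$. Partition the modes into two nonempty sets $A$ and $B$, and put*
$$\Theta_A=\min\Big\{\sum_{\ell\in A}\theta_\ell,\frac\pi2\Big\},\qquad \Theta_B=\min\Big\{\sum_{\ell\in B}\theta_\ell,\frac\pi2\Big\}.$$

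1) *The atomic norm satisfies*
$$\|T\|_{\mathcal B}\ge\sin\frac{\Theta_A+\Theta_B}2\ \sum_j|c_j|. \tag{2}$$

2) *If $\sum_A\theta_\ell$ and $\sum_B\theta_\ell$ are both at least $\pi/2$, the decomposition is atomic. If, in addition, one of them exceeds $\pi/2$, it is unique.*

For even $m$, the condition $\max_\ell\delta_\ell\le\cos(\pi/m)$ is therefore sufficient. For $m=3$, part 2) needs one orthonormal factor matrix. The next result removes that requirement.

**Corollary 1.** *If $m=3$ and $(\delta_1+\delta_2)^2+\delta_3^2\le1$, the decomposition is atomic. In particular, $\max_\ell\delta_\ell\le1/\sqrt5$ suffices.*

### C. Optimality

**Proposition 1.**

1) *If $x_1,x_2$ are unit vectors at angle $\theta\in[0,\pi/2]$, then*
$$\|x_1^{\otimes m}-x_2^{\otimes m}\|_{\mathcal A}\le2\sin\frac{\min\{m\theta,\pi\}}2 .$$

2) *If $x_1^\ell,x_2^\ell$ are unit vectors at angle $\theta_\ell\in[0,\pi/2]$, then*
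$$\Big\|\bigotimes_\ell x_1^\ell-\bigotimes_\ell x_2^\ell\Big\|_{\mathcal B}\le2\sin\frac{\min\{\sum_\ell\theta_\ell,\pi\}}2 .$$

*Proof:* By duality, the norm in 1) is the maximum of $Q(x_1)-Q(x_2)$ over forms $Q$ of degree $m$ with $|Q|\le1$ on the sphere. On a great circle, $Q$ is a real trigonometric polynomial of degree at most $m$. The Bernstein-Szegő inequality [8] states that such a polynomial satisfies $Q'^2+m^2Q^2\le m^2$. Thus $\arcsin Q$ changes by at most $\min\{m\theta,\pi\}$ between $x_1$ and $x_2$. Now use $|\sin s-\sin t|\le2\sin(|s-t|/2)$. For 2), move one factor at a time and apply the same inequality in degree one. ∎

Consequently, the constant in (1) is optimal for every $m$ and every spectral angle. The constant in (2) is optimal when the two angle sums are both at most $\pi/2$, or both at least $\pi/2$.

Any pair with $\langle x_1,x_2\rangle>\cos(\pi/m)$ and coefficients $1,-1$ fails to be atomic. Appending orthonormal factors orthogonal to the pair preserves both $\delta(X)$ and the failure. So the threshold in Theorem 1 is optimal for each $2\le r\le d$. The same holds for the non-symmetric threshold when $m$ is even.

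## IV. DILATIONS, ORTHOGONAL MULTIPLICATIONS, AND PROOFS

### A. Dilations

Let $\mathcal U$ be the set of symmetric $r\times r$ matrices with zero diagonal and operator norm at most one. For $U,U'\in\mathcal U$, the matrix $H=U\circ U'$ is a principal submatrix of $U\otimes U'$. Hence $\|H\|\le\|U\|\,\|U'\|$ and $H\in\mathcal U$. Since the diagonals vanish,
$$(I\pm U)\circ(I\pm U')=I+H,\qquad (I\pm U)\circ(I\mp U')=I-H. \tag{3}$$

**Definition 2.** Let $w=a+ib\in\mathbb C$ and $U\in\mathcal U$. Vectors $\xi_1,\dots,\xi_r$ have *type* $(w,U)$ if their Gram matrix is
$$a^2(I+U)+b^2(I-U)=|w|^2I+\operatorname{Re}(w^2)\,U .$$

If $0\le2\alpha\le\theta(X)$, the columns of $X$ have type $(e^{i\alpha},U)$ with $U=(X^TX-I)/\cos2\alpha$. We take $U=0$ when $\alpha=\pi/4$. Note that
$$2\alpha<\theta(X)\ \Longrightarrow\ \|U\|<1. \tag{4}$$
A family of type $(w,U)$ with $w\ne0$ and $\|U\|<1$ is linearly independent.

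Given a family of type $(a+ib,U)$, choose unit vectors $p_j$ with Gram matrix $I+U$ in a space $\mathcal P$. Choose unit vectors $n_j$ with Gram matrix $I-U$ in a space $\mathcal N$. The assignment $\xi_j\mapsto ap_j+bn_j\in\mathcal P\oplus\mathcal N$ preserves inner products. After enlarging $\mathcal P$, it extends to an isometric embedding of the whole ambient space. We may therefore assume that
$$\xi_j=ap_j+bn_j\in\mathcal P\oplus\mathcal N. \tag{5}$$
Primed symbols refer to a second family. The first lemma settles the matrix case.

**Lemma 1.** *Let $\{\xi_j\}$ and $\{\xi_j'\}$ have types $(w,U)$ and $(w',U')$, where $w,w'$ are nonzero with arguments in $[0,\pi/4]$. Put $K=\sum_jc_j\xi_j\xi_j'^{\,T}$.*

1) *We have $\|K\|_*\ge\operatorname{Im}(ww')\sum_j|c_j|$.*

2) *Suppose both arguments equal $\pi/4$. Let $K=\sum_i\beta_iv_iv_i'^{\,T}$, with $\beta_i\ne0$, $|v_i||v_i'|\le|ww'|$ and $\sum_i|\beta_i|=\sum_j|c_j|$. Then each $v_i$ is a nonzero vector in $\operatorname{span}\{\xi_j\}$, and each $v_i'$ is a nonzero vector in $\operatorname{span}\{\xi_j'\}$.*

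*Proof:* The vectors $e_k=(p_k+n_k)/\sqrt2$ are orthonormal, and
$$\sqrt2\,\langle\xi_j,e_k\rangle=\big((a+b)I+(a-b)U\big)_{jk}.$$
Let $\epsilon_k=\operatorname{sign}c_k$ and $Z=\sum_k\epsilon_ke_ke_k'^{\,T}$, so that $\|Z\|=1$. Then
$$2\epsilon_j\,\xi_j^TZ\xi_j'=(a+b)(a'+b')+(a-b)(a'-b')\sum_k\epsilon_j\epsilon_kU_{jk}U'_{jk}.$$
The rows of $U$ and $U'$ have length at most one, so the last sum is at least $-1$. Since $a\ge b$ and $a'\ge b'$, we obtain
$$\epsilon_j\,\xi_j^TZ\xi_j'\ge ab'+a'b=\operatorname{Im}(ww').$$
Part 1) follows from $\|K\|_*\ge\langle K,Z\rangle$.

In part 2), $\xi_k=|w|e_k$ and $\xi'_k=|w'|e'_k$. Therefore
$$\sum_i\beta_i\,v_i^TZv_i'=\langle K,Z\rangle=|ww'|\sum_i|\beta_i| .$$
This forces $|v_i^TZv_i'|=|v_i||v_i'|=|ww'|$ for each $i$. Equality requires $v_i$ and $v_i'$ to lie in the ranges of $Z$ and $Z^T$, respectively. ∎

### B. Orthogonal multiplications

In the plane, complex multiplication multiplies lengths and adds angles. The next lemma does the same for families of any size.

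**Lemma 2.** *Let $\{\xi_j\}$ and $\{\xi'_j\}$ have types $(w,U)$ and $(w',U')$, realized as in* (5)*. Put $H=U\circ U'$ and*
$$M=I-\frac12\sum_{k=1}^rJ_k\otimes J_k',\qquad J_k=p_kn_k^T-n_kp_k^T .$$

1) *The operator $M$ is positive semidefinite. It is positive definite if $\|H\|<1$.*

2) *For all $y,y'$, we have $|M^{1/2}(y\otimes y')|=|y||y'|$.*

3) *The vectors $M^{1/2}(\xi_j\otimes\xi_j')$ have type $(ww',H)$.*

*Proof:* Let $E_{++},E_{--},E_{+-},E_{-+}$ be the matrices with columns $p_k\otimes p_k'$, $n_k\otimes n_k'$, $p_k\otimes n_k'$, $n_k\otimes p_k'$, respectively. By (3), each has Gram matrix $I+H$ or $I-H$, and so has squared norm at most $1+\|H\|$. Expanding $J_k\otimes J_k'$ gives
$$M=\begin{pmatrix}I&-\frac12E_{++}E_{--}^T\\-\frac12E_{--}E_{++}^T&I\end{pmatrix}\oplus\begin{pmatrix}I&\frac12E_{+-}E_{-+}^T\\\frac12E_{-+}E_{+-}^T&I\end{pmatrix}. \tag{6}$$
The first block acts on $(\mathcal P\otimes\mathcal P')\oplus(\mathcal N\otimes\mathcal N')$, and the second on $(\mathcal P\otimes\mathcal N')\oplus(\mathcal N\otimes\mathcal P')$. Hence $M\succeq\frac12(1-\|H\|)I$, which proves 1).

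Each $J_k$ is antisymmetric, so $y^TJ_ky=0$. This proves 2).

For 3), we compute
$$\xi_i^TJ_k\xi_j=ab\big[(I+U)_{ik}(I-U)_{kj}-(I-U)_{ik}(I+U)_{kj}\big]=\operatorname{Im}(w^2)\,U_{ij}\,(I_{kj}-I_{ki}).$$
It follows that
$$\frac12\sum_k(\xi_i^TJ_k\xi_j)(\xi_i'^{\,T}J_k'\xi_j')=\operatorname{Im}(w^2)\operatorname{Im}(w'^2)\,H_{ij}.$$
The vectors $\xi_j\otimes\xi_j'$ have Gram matrix $|ww'|^2I+\operatorname{Re}(w^2)\operatorname{Re}(w'^2)H$. Subtracting gives $|ww'|^2I+\operatorname{Re}\big((ww')^2\big)H$, as required. ∎

*Proof of Theorem 2:* Choose $\kappa\in(0,1]$ so that the numbers $\alpha_\ell=\kappa\theta_\ell/2$, $\ell\in A$, sum to $\Theta_A/2$. The columns of $X_\ell$ have type $(e^{i\alpha_\ell},U_\ell)$. Write $x_j^A=\bigotimes_{\ell\in A}x_j^\ell$.

Apply Lemma 2 repeatedly, adding one mode of $A$ at a time. This gives a linear map $\Phi_A$ on $\bigotimes_{\ell\in A}\mathbb R^{d_\ell}$ that preserves the length of every rank-one tensor. The vectors $\Phi_Ax_j^A$ have type $(e^{i\Theta_A/2},H_A)$ for some $H_A\in\mathcal U$. Construct $\Phi_B$ in the same way, and define the linear map
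$$L(y^A\otimes y^B)=(\Phi_Ay^A)(\Phi_By^B)^T .$$
It sends each atom to a matrix of nuclear norm one, so $\|T\|_{\mathcal B}\ge\|L(T)\|_*$. Part 1) of Lemma 1 now gives (2), and with it the first assertion of 2).

For uniqueness, suppose that $\sum_A\theta_\ell>\pi/2$ and $\Theta_B=\pi/2$. Then $\kappa<1$, and at least two modes in $A$ have $\theta_\ell>0$. By (4), these modes have $\|U_\ell\|<1$. Start the construction of $\Phi_A$ with one of them. Every matrix $H$ that arises then has norm less than one, so $\Phi_A$ is injective.

Let $y^A\otimes y^B$ be an atom in any atomic decomposition of $T$. Part 2) of Lemma 1 and injectivity give $y^A=\sum_j\lambda_jx_j^A$. Flatten this identity so that two modes with $\theta_\ell>0$ lie on opposite sides. The vectors on each side are linearly independent, so the rank equals the number of nonzero $\lambda_j$. Thus $y^A=\pm x_j^A$ for some $j$.

Group the atoms by this index $j$. Since the $x_j^A$ are independent, the $B$-parts in group $j$ combine to $c_jx_j^B$. By the Euclidean triangle inequality, the group costs at least $|c_j|$. Equality holds only if all its $B$-parts are $\pm x_j^B$. ∎

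*Proof of Corollary 1:* If $\delta_1\delta_2=0$, Theorem 2 applies directly. Otherwise, put $s=\delta_1+\delta_2\le1$ and $\lambda=\delta_1/s$. Choose unit vectors $\tilde x_j^1$ and $\tilde x_j^2$ with Gram matrices
$$I+\frac{X_1^TX_1-I}{\lambda}\qquad\text{and}\qquad I+\frac{X_2^TX_2-I}{1-\lambda}.$$
Both families have $\delta=s$. With $\{e_j\}$ orthonormal, we have, up to isometries,
$$x_j^1=\sqrt\lambda\,\tilde x_j^1\oplus\sqrt{1-\lambda}\,e_j,\qquad x_j^2=\sqrt\lambda\,e_j\oplus\sqrt{1-\lambda}\,\tilde x_j^2 .$$
The two diagonal blocks of $T$ are
$$\lambda\sum_jc_j\,\tilde x_j^1\otimes e_j\otimes x_j^3\qquad\text{and}\qquad(1-\lambda)\sum_jc_j\,e_j\otimes\tilde x_j^2\otimes x_j^3 .$$
Since $\arccos s+\arccos\delta_3\ge\pi/2$, Theorem 2 shows that their atomic norms sum to $\sum_j|c_j|$. For an atom $(u\oplus u')\otimes(v\oplus v')\otimes y$, the corresponding sum is $|u||v|+|u'||v'|\le1$. Hence $\|T\|_{\mathcal B}\ge\sum_j|c_j|$. ∎

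### C. Symmetric tensors of odd order

An odd number of modes cannot be split into equal halves. We instead pair a linear map with a map of degree $m-1$. Neither preserves length, but the product of their lengths remains bounded. This uses extra positivity in $M$ when both families share the same dilation.

**Lemma 3.** *In Lemma 2, suppose that $\mathcal P'=\mathcal P$, $\mathcal N'=\mathcal N$, $p_k'=p_k$ and $n_k'=n_k$. Define a linear map $S$ by*
$$S\big((u+v)\otimes(u'+v')\big)=u\otimes v'+u'\otimes v\qquad(u,u'\in\mathcal P,\ v,v'\in\mathcal N).$$
*For $0\le\mu<1/2$, the operator $M-\mu S^TS$ is positive semidefinite. It is positive definite if $\|H\|<1$.*

*Proof:* Only the second block of (6) changes. Identify $\mathcal N\otimes\mathcal P$ with $\mathcal P\otimes\mathcal N$ by exchanging the factors. Then $E_{-+}=E_{+-}$, and $\Omega=\frac12E_{+-}E_{+-}^T$ satisfies $0\preceq\Omega\preceq\frac12(1+\|H\|)I$. The quadratic form of the modified block at $(s,t)$ is
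$$|s|^2+|t|^2+2s^T\Omega t-\mu|s+t|^2=\tfrac12(s+t)^T\big((1-2\mu)I+\Omega\big)(s+t)+\tfrac12(s-t)^T(I-\Omega)(s-t).$$
Both assertions follow. ∎

*Proof of Theorem 1:* For even $m$, use $\mathcal A\subset\mathcal B$ and apply Theorem 2 with $|A|=|B|=m/2$. Now let $m\ge3$ be odd, and put
$$\alpha_0=\frac{\pi}{2m},\qquad \rho=\frac{1-\tan\alpha_0}{1+\tan\alpha_0},\qquad \eta=\rho^{m-1},\qquad \mu=1-\Big(\frac{1-\eta}{1+\eta}\Big)^2 .$$
Since $0<\rho\le e^{-2\tan\alpha_0}\le e^{-\pi/m}$, we have $\eta\le e^{-2\pi/3}<1/8$. Hence $\mu\le4\eta<1/2$.

*Step 1: a factorization in the plane.* For $z\in\mathbb C$, define
$$\varphi(z)=z-\rho\bar z,\qquad \gamma(z)=\sum_{k=0}^{m-1}\rho^kz^{m-1-k}\bar z^k .$$
Their product is $z^m-\rho^m\bar z^m$. Therefore
$$|\varphi(z)\gamma(z)|\le(1+\rho^m)|z|^m,\qquad \operatorname{Im}\big(\varphi(e^{it})\gamma(e^{it})\big)=(1+\rho^m)\sin mt. \tag{7}$$
Neither factor vanishes on the unit circle. We claim that
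$$\arg\varphi(e^{it}),\ \arg\gamma(e^{it})\in[0,\pi/4]\qquad\text{for }0\le t\le\alpha_0. \tag{8}$$
For $0\le\sigma<1$,
$$\frac{d}{dt}\arg(e^{it}-\sigma e^{-it})=\frac{1-\sigma^2}{|e^{it}-\sigma e^{-it}|^2}\in\Big[\frac{1-\sigma}{1+\sigma},\frac{1+\sigma}{1-\sigma}\Big].$$
Thus $\arg\varphi$ increases at a rate of at most $\cot\alpha_0\le2m/\pi$. Since $\rho^m<1/8$, the argument of $\varphi\gamma$ increases at a rate of at least $7m/9>2m/\pi$. So $\arg\gamma$ increases too.

Both arguments are zero at $t=0$. At $t=\alpha_0$, the choice of $\rho$ gives $\arg\varphi=\pi/4$, while $\arg(\varphi\gamma)=\pi/2$. This proves (8), and shows that both arguments equal $\pi/4$ at $\alpha_0$.

The coefficient of $\bar z^{m-1}$ in $\gamma-\eta\bar\gamma$ vanishes. Hence
$$z\,h(z)=(1-\eta)\operatorname{Re}\gamma(z)+i(1+\eta)\operatorname{Im}\gamma(z) \tag{9}$$
for a homogeneous polynomial $h$ in $z,\bar z$ with real coefficients and odd degree $m-2$. These properties imply
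$$h(a+ib)=a\,h_1(a^2,b^2)+ib\,h_2(a^2,b^2),$$
where $h_1,h_2$ are real homogeneous polynomials of degree $(m-3)/2$.

*Step 2: lifting the factors.* Let $\alpha=\min\{\theta(X)/2,\alpha_0\}$ and $w=e^{i\alpha}$. The $x_j$ have type $(w,U)$, and we realize them as $x_j=\cos\alpha\,p_j+\sin\alpha\,n_j$. Take $M$ and $S$ from Lemma 3, with $H=U\circ U$.

For $y=u+v\in\mathcal P\oplus\mathcal N$, put $z=|u|+i|v|$. Evaluate $h_1,h_2$ at $(|u|^2,|v|^2)$, and define
$$f(y)=(1-\rho)u+(1+\rho)v,\qquad y'=h_1u+h_2v,$$
$$g(y)=\frac1{1-\eta}\,(M-\mu S^TS)^{1/2}(y\otimes y').$$
The maps $f$ and $g$ are homogeneous polynomials in $y$, of degrees $1$ and $m-1$.

We have $|f(y)|=|\varphi(z)|$ and $|y'|=|h(z)|$. Also, $S(y\otimes y')=(h_1+h_2)\,u\otimes v$ has length $|\operatorname{Im}(zh(z))|$. By Lemma 2, equation (9) and the choice of $\mu$,
$$|g(y)|^2=\frac{(\operatorname{Re}(zh(z)))^2+(1-\mu)(\operatorname{Im}(zh(z)))^2}{(1-\eta)^2}=|\gamma(z)|^2. \tag{10}$$

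At $y=x_j$ we have $z=w$. Hence the $f(x_j)$ have type $(\varphi(w),U)$, and
$$x_j'=\operatorname{Re}h(w)\,p_j+\operatorname{Im}h(w)\,n_j .$$
By Lemma 2, the vectors $M^{1/2}(x_j\otimes x_j')$ have type $(wh(w),H)$. By (3), the vectors $S(x_j\otimes x_j')$ have Gram matrix $(\operatorname{Im}(wh(w)))^2(I-H)$. The Gram matrix of the $g(x_j)$ is therefore
$$\frac{(\operatorname{Re}(wh(w)))^2(I+H)+(1-\mu)(\operatorname{Im}(wh(w)))^2(I-H)}{(1-\eta)^2}.$$
By (9), this says that the $g(x_j)$ have type $(\gamma(w),H)$.

*Step 3: the norm bound.* The entries of $f(y)g(y)^T$ are forms of degree $m$. So there is a linear map $L$ on symmetric tensors with $L(y^{\otimes m})=f(y)g(y)^T$. By (7) and (10), it sends each atom to a matrix of nuclear norm at most $1+\rho^m$. By (8), Lemma 1 applies to $L(T)$ and gives
$$(1+\rho^m)\|T\|_{\mathcal A}\ge\|L(T)\|_*\ge\operatorname{Im}\big(\varphi(w)\gamma(w)\big)\sum_j|c_j|=(1+\rho^m)\sin(m\alpha)\sum_j|c_j|.$$
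This is (1), and it implies the first assertion of 2).

*Step 4: uniqueness.* Suppose $\theta(X)>\pi/m$. Then $\alpha=\alpha_0$, and $\|U\|<1$ by (4). Both $\varphi(w)$ and $\gamma(w)$ have argument $\pi/4$, and $|\varphi(w)\gamma(w)|=1+\rho^m$.

Let $y^{\otimes m}$ occur in an atomic decomposition of $T$. By part 2) of Lemma 1, $g(y)$ is a nonzero combination of the $g(x_j)$. Lemma 3 shows that $M-\mu S^TS$ is invertible, so
$$0\ne y\otimes y'=\sum_j\lambda_j\,x_j\otimes x_j' .$$
We have $h(w)\neq0$ by (9), so both $\{x_j\}$ and $\{x_j'\}$ are linearly independent. Comparing ranks shows that exactly one $\lambda_j$ is nonzero, and hence $y=\pm x_j$. Finally, the tensors $x_j^{\otimes m}$ are linearly independent, so their coefficients are determined by $T$. ∎

## V. CONCLUSIONS

For real symmetric tensors of order $m$, the exact threshold on $\|X^TX-I\|$ that guarantees an atomic decomposition is $\cos(\pi/m)$. At order three, the angles $2/3$ and $1.57$ compared in [2] both move to $\pi/3$. Beyond the threshold, a pair of atoms with opposite coefficients remains the worst case.

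We have not determined the non-symmetric threshold at odd orders. For a common bound on the $\delta_\ell$, it lies in $[1/\sqrt5,\,1/2]$ when $m=3$, and in $[\cos\frac{\pi}{m-1},\,\cos\frac\pi m]$ for odd $m\ge5$. Proposition 1 shows that no guarantee depending only on the spectral angles can hold when $\sum_\ell\theta_\ell<\pi$. It remains open whether $\sum_\ell\theta_\ell\ge\pi$ suffices without the partition required in Theorem 2.

## REFERENCES

[1] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, no. 6, pp. 805–849, 2012.

[2] G. Tang, "Resolution limits for atomic decompositions via Markov-Bernstein type inequalities," in *Proc. SampTA*, 2015.

[3] G. Tang and P. Shah, "Guaranteed tensor decomposition: A moment approach," in *Proc. ICML*, 2015.

[4] H. Derksen, "On the nuclear norm and the singular value decomposition of tensors," *Found. Comput. Math.*, vol. 16, 2016.

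[5] S. Friedland and L.-H. Lim, "Nuclear norm of higher-order tensors," *Math. Comp.*, vol. 87, 2018.

[6] Q. Li, A. Prater, L. Shen, and G. Tang, "A super-resolution framework for tensor decomposition," arXiv:1602.08614.

[7] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," arXiv:2011.09416.

[8] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. New York: Springer, 1995, Sec. 5.1.

[9] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[10] M. Ferreira Da Costa and W. Dai, "A tight converse to the spectral resolution limit via convex programming," in *Proc. IEEE ISIT*, 2018.

[11] D. B. Shapiro, *Compositions of Quadratic Forms*. Berlin: de Gruyter, 2000.

[12] A. Potechin and D. Steurer, "Exact tensor completion with sum-of-squares," in *Proc. COLT*, 2017.

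[13] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics," in *Proc. ACM STOC*, 2019.
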